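# Non-Coherent Active Device Identification with Many Antennas and Few Energy Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robin and Erkip determined how many channel-uses a single-antenna base station needs to identify $k=\Theta(1)$ active devices out of $\ell$ under fast Rayleigh fading, using On-Off Keying (OOK) and a one-bit energy detector. We determine how far this cost can be reduced with $M$ independently fading antennas and a fixed number $L$ of nonzero energy levels. The devices have equal fading statistics, and $k\le\ell^\alpha$ is known, with $\alpha<1$ fixed. If the peak SNR is fixed, $M\to\infty$ and $M\le k^2$, the minimum cost is
$$\frac{2}{1-2^{-L}}\cdot\frac{k\ln(\ell/k)}{\ln M}.$$
In this regime OOK costs twice as much as unrestricted signaling, and each added level halves the remaining loss in rate. The lower bound allows unquantized reception and full feedback. The cost is attained with one-bit detectors, no feedback and a polynomial-time decoder. We also give the cost for every joint scaling of $M$, $k$ and the SNR in which the identification rate is unbounded.

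## I. Introduction

In massive machine-type communications, a base station (BS) must find a small set of active devices in a large population. Under fast fading or fast frequency hopping it cannot learn the channels, and only the received energy is informative. The main performance measure is the minimum user identification cost, introduced for the many-access channel (MnAC) by Chen, Chen and Guo [3].

Robin and Erkip [1] studied this problem with OOK preambles and one thresholded antenna. They found the cost for $k=\Theta(1)$ and a lower bound for $k=\Theta(\ell^\alpha)$. In [2] they considered multi-stage protocols with independently generated OOK preambles, again characterizing the cost for $k=\Theta(1)$. Their receiver learns at most one bit per channel-use. More antennas remove this ceiling, and we ask which of the other restrictions then matter.

Existing multi-antenna results do not answer this question. Covariance-based activity detection [4] needs the channel to stay constant over the preamble. Energy-based signaling by one user, or by a fixed set of known users, gives rates logarithmic in $M$, with single-user benchmark $\frac12\ln M$ [5], [6]. Those rates require constellations that grow with $M$. With a fixed constellation, the gain must instead come from many devices transmitting together, and each of them adds fading noise. Quantitative group testing (GT) also superimposes many items, but the results in [7]–[9] that are closest to ours have either no noise or Gaussian noise of fixed variance.

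Our contributions are listed below. They assume i.i.d. Rayleigh fading, fixed $L$, and known $k\le \ell^\alpha$ with fixed $\alpha<1$.

- We identify an explicit effective SNR $\Gamma$, given in (2). Once $\Gamma$ exceeds a constant, the best rate without feedback is within a constant of $\frac12\ln\Gamma$ nats per channel-use. Feedback adds at most $O(\ln\ln\Gamma)$. This gives the exact first-order cost whenever $\Gamma\to\infty$.
- For fixed SNR and $M\to\infty$ with $M\le k^2$, the coefficient of $\ln M$ in the rate is $\frac14$ for OOK, $\frac12(1-2^{-L})$ for $L$ levels, and $\frac12$ for arbitrary energies. Uniform PAM or QAM of any fixed size does no better than OOK.
- When $\Gamma\to\infty$, a successive cancellation scheme attains the minimum cost with one-bit detectors and polynomial complexity.

Several tools come from earlier work. Lemma 1 is a dependence-balance argument in the spirit of Hekstra and Willems [10], and Lemma 3 uses Esseen's characteristic-function method. Section IV uses spatial coupling, weighted scores and a clean-up step from GT [11], [12], together with the geometric allocation of sparse superposition codes [13]. The new ingredient is a squaring recursion for the range of energies that one level can fill. It drives both the lower bound and the constructions.

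Section II gives the model. Section III derives the minimum cost, Section IV presents the efficient scheme, and Section V concludes. Logarithms are natural.

## II. System Model

### A. Network model

The active set $\mathcal A$ is uniform over the $k$-subsets of $\{1,\dots,\ell\}$, and $\beta_i=\mathbb 1\{i\in\mathcal A\}$. If active, device $i$ sends $X_t^i$ in channel-use $t\le n$. Antenna $m\le M$ receives
$$S_{t,m}=\sum_i\beta_i h^i_{t,m}X^i_t+W_{t,m}.$$
After normalization, all $h^i_{t,m}$ and $W_{t,m}$ are independent $\mathcal{CN}(0,1)$ variables, unknown to every terminal. The energies $p^i_t=|X^i_t|^2$ are at most the peak SNR $\rho$. Given the inputs,
$$\mathbf S_t\sim\mathcal{CN}(0,T_t\mathbf I_M),\qquad T_t=1+\sum_i\beta_ip^i_t. \tag{1}$$

An *unquantized* receiver sees $\mathbf S_t$. A *one-bit* receiver sees $Z_{t,m}=\mathbb 1\{|S_{t,m}|^2>\gamma\}$ for each $m$. Our schemes use $\gamma=1$. Given $T_t$, the $Z_{t,m}$ are then i.i.d. Bernoulli with mean $f(T_t)$, where $f(T)=e^{-1/T}$.

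### B. Problem formulation

**Definition 1.** In an *$L$-level scheme*, $p^1_t,\dots,p_t^\ell$ take at most $L$ distinct nonzero values for each $t$. These values may change with $t$. The energies may depend on a random seed that is independent of $\mathcal A$ and known to the BS. *With feedback*, they may also depend on $\mathbf S_1,\dots,\mathbf S_{t-1}$.

The model of [1] has $M=L=1$, a one-bit receiver and no feedback.

**Definition 2** ([1], [3]). Let $\mathbb P_e=\mathbb P(\hat{\mathcal A}\ne\mathcal A)$. A class of schemes has *minimum user identification cost* $n(\ell)$ if, for every $\epsilon\in(0,1)$, length $(1+\epsilon)n(\ell)$ permits $\mathbb P_e\to0$ as $\ell\to\infty$, while length $(1-\epsilon)n(\ell)$ keeps $\mathbb P_e$ bounded away from zero.

Throughout, $L\geq1$ and $\alpha\in(0,1)$ are fixed and $k\le\ell^\alpha$. Each of $k$, $M$ and $\rho$ may be constant or may vary with $\ell$. Define
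$$\Gamma=\min\{M\rho,\;Mk\rho^2,\;\Gamma_0,\dots,\Gamma_L\},\qquad \Gamma_d=M\left(\frac{k^d}{M}\right)^{2^{d-L}}. \tag{2}$$
In particular, $\Gamma_0=M^{1-2^{-L}}$ and $\Gamma_L=k^L$.

### C. GT interpretation

The following picture is intuition and is not used in the proofs. A channel-use is a quantitative test that measures $T_t$ to relative accuracy $M^{-1/2}$. Suppose that $T_t$ is of order one and that about $\lambda$ active devices use energy $a$, so that $\lambda a\lesssim1$. Their total energy moves in steps of $a$ and fluctuates by $a\sqrt\lambda\lesssim\sqrt a$.

One level therefore fills the scales between $a$ and $\sqrt a$. The finest level fills $[M^{-1/2},M^{-1/4}]$, the next fills $[M^{-1/4},M^{-1/8}]$, and so on. This explains $\Gamma_0$. The other terms in (2) come from the constraints $\lambda\le k$ and $a\le\rho$.

## III. Minimum User Identification Cost

We first confine the number of devices at each level to a short interval by giving the BS side information. We then bound the rate of the resulting channel and construct matching preambles.

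### A. Equivalent channel model

Let $V_{t,j}$ be the number of active devices at the $j$th nonzero level in channel-use $t$. Give the BS $Q_{t,j}=\lfloor\sqrt{V_{t,j}}\rfloor$ for $j\le L$. Let $\mathcal F_t$ consist of the seed and all $(\mathbf Q_{t'},\mathbf S_{t'})$ with $t'\le t$. The chain rule gives
$$I(\mathcal A;\mathcal F_n)\le\sum_tH(\mathbf Q_t\mid\mathcal F_{t-1})+\sum_tI(\mathbf V_t;\mathbf S_t\mid \mathbf Q_t,\mathcal F_{t-1}). \tag{3}$$

**Lemma 1.** Let $R=k\ln(e\ell/k)/n$. Without feedback, the first sum in (3) is at most $\frac{nL}2\ln70$. With feedback, it is at most $\frac{nL}2\ln(35(1+R))$. The second bound also holds for weighted counts $V_{t,j}=\sum_ic_{t,j,i}\beta_i$ whose weights lie in $[0,1]$ and are determined by $\mathcal F_{t-1}$.

*Proof.* An integer-valued variable satisfies $H(Q)\le\frac12\ln(2\pi e(\operatorname{Var}Q+\frac1{12}))$ [14]. If $Q=\lfloor Y\rfloor$ and $\mathbb E(Y-y)^2\le J$ for some constant $y$, then $\operatorname{Var}Q\le2J+\frac12$. Hence
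$$H(Q)\le\tfrac12\ln(35(1+J)). \tag{4}$$

Without feedback, condition on the seed. Each count $V$ is hypergeometric, with variance at most its mean $\lambda$. Thus $\mathbb E(\sqrt V-\sqrt\lambda)^2\le1$, and (4) applies with $J=1$. Further conditioning cannot increase entropy.

With feedback, fix $t$, $j$ and a value of $\mathcal F_{t-1}$. Let $\pi_i$ and $\pi_i'$ be the posterior probabilities of $\beta_i=1$ before and after $\mathbf Q_t$ is revealed. Put $\lambda=\sum_ic_i\pi_i$ and $\lambda'=\sum_ic_i\pi_i'$, where $c_i=c_{t,j,i}$.

Since $\lambda'$ is the conditional mean of $V_{t,j}$ given $\mathbf Q_t$, we have $Q_{t,j}=\lfloor\sqrt{\lambda'}\rfloor$. The triangle inequality and the Hellinger lower bound on relative entropy give
$$\mathbb E(\sqrt{\lambda'}-\sqrt\lambda)^2\le\sum_i\mathbb E\big(\sqrt{\pi_i'}-\sqrt{\pi_i}\big)^2\le\sum_iI(\beta_i;\mathbf Q_t)=:J_t,$$
where all quantities are conditional on the fixed history. Averaging over histories and using the chain rule,
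$$\sum_t\mathbb EJ_t\le\sum_iH(\beta_i)\le k\ln(e\ell/k)=nR.$$
Now apply (4), sum over $t$ and $j$, and use Jensen's inequality. ∎

### B. Maximum rate of the equivalent channel

**Lemma 2.** Let $\Gamma\ge1$ and $a_1,\dots,a_L\in[0,\rho]$. Let $\mathbf V$ be any random vector of nonnegative integers such that $\sum_jV_j\le k$ and each $\lfloor\sqrt{V_j}\rfloor$ equals a constant $u_j$. If $\mathbf S$ follows (1) with $T=1+\sum_ja_jV_j$, then
$$I:=I(\mathbf V;\mathbf S)\le\tfrac12\ln\Gamma+\ln(12\cdot3^L).$$

*Proof.* Suppose first that $\ln T$ lies in an interval of length $r$. Split it into at most $1+r\sqrt M$ cells of length at most $M^{-1/2}$. Within a cell, the divergence of the output law from the law at the upper endpoint is $M(e^{-x}-1+x)\le\frac12$, where $0\le x\le M^{-1/2}$. Revealing the cell therefore gives
$$I(T;\mathbf S)\le\tfrac12+\ln(1+r\sqrt M). \tag{5}$$

*The terms $M\rho$ and $Mk\rho^2$.* We have $T_0\le T\le T_0+2\sum_ja_ju_j$, where $T_0=1+\sum_ja_ju_j^2$. By Cauchy–Schwarz,
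$$\sum_ja_ju_j\le\sqrt{L\rho T_0}\qquad\text{and}\qquad\sum_ja_ju_j\le\rho\sqrt{Lk}.$$
So (5) holds with $r=2\sqrt{L\min(\rho,k\rho^2)}$. Since $\Gamma\geq1$, this yields $e^I\le3\sqrt{eL}\sqrt{\min(M\rho,Mk\rho^2)}$, which suffices for these two terms.

*The terms $\Gamma_d$.* The count $V_j$ takes at most $N_j=2u_j+1\le3\sqrt k$ values. Relabel the levels so that $N_1\le\dots\le N_L$. Put $\Pi_j=N_1\cdots N_j$ and $\Pi_0=1$. Then $e^I\le\Pi_L$.

Fix $j$ and reveal $V_1,\dots,V_{j-1}$, at an entropy cost of at most $\ln\Pi_{j-1}$. Given these counts, $\mathbf S$ can be simulated by adding Gaussian noise to an output with variance $T'=1+\sum_{i\ge j}a_iV_i$. For $i\ge j$,
$$u_i^2\le V_i\le u_i^2+2u_i\le(1+6/N_j)u_i^2.$$
Hence $\ln T'$ lies in an interval of length $6/N_j$. By (5) and $7\sqrt e<12$,
$$g:=e^I/12\le\Pi_{j-1}\max\{1,\sqrt M/N_j\}. \tag{6}$$

If $g\le1$, we are done. Otherwise, let $j^*$ be the first index with $\Pi_{j^*}\ge g$, and set $z_j=\Pi_j\sqrt M/g$. For $1\le j\le j^*$ we have $\Pi_{j-1}<g$, so (6) forces $N_j\le z_{j-1}$. Thus $z_0\ge1$ and
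$$z_j\le\min\{z_{j-1}^2,\;3\sqrt k\,z_{j-1}\}\quad(j\le j^*),\qquad z_{j^*}\ge\sqrt M.$$
Use the first bound for the first $\min(j^*,L-d)$ steps and the second for the remaining steps, of which there are at most $d$. This gives $\sqrt M\le z_0^{2^{L-d}}(3\sqrt k)^d$. Therefore $g^2=M/z_0^2\le9^L\Gamma_d$ for every $d$. ∎

### C. Preamble design

Assume $\Gamma\ge1$. Define
$$y_0=M/\Gamma,\qquad\lambda_j=\min(y_{j-1},k),\qquad y_j=\lambda_jy_{j-1},\qquad a_j=y_j^{-1/2}.$$
By (2), $y_0\ge M^{2^{-L}}\ge1$, so the $y_j$ are nondecreasing and $M\geq\Gamma$. Moreover,
$$a_j\le a_1\le\rho,\qquad\lambda_ja_j\le1,\qquad\lambda_ja_j^2=1/y_{j-1},\qquad y_L\ge M. \tag{7}$$
The first claim holds because $y_1=\min(y_0^2,ky_0)\ge\rho^{-2}$. The next two are immediate. For the last, the recursion first squares and then multiplies by $k$. Hence $y_L=y_0^{2^{L-d}}k^d$ for some $d$, and this is at least $M$ because $\Gamma\le\Gamma_d$.

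Draw all energies $p^i_t$ independently. Each equals $a_j$ with probability $\lambda_j/(2Lk)$, and equals zero with the remaining probability, which is at least $\frac12$. Use the one-bit receiver.

**Lemma 3.** For each $\theta_0\in(0,1)$ there is a constant $c_1=c_1(L,\theta_0)$ with the following property. Suppose $C:=\frac12\ln\Gamma-c_1>0$. Fix the active set $\mathcal A$ and a $k$-set $\mathcal A'$ with $|\mathcal A\setminus\mathcal A'|=\theta k>0$. The probability that $\mathcal A'$ has likelihood at least that of $\mathcal A$ is at most $\exp(-nC\min\{1,\theta/\theta_0\})$.

*Proof.* In one channel-use, the two sets give variances $T=1+U_0+U$ and $T'=1+U_0+U'$. Here $U_0$ comes from their common devices, and $U_0,U,U'$ are independent. Put $\Delta=U-U'$. The required probability is at most $(\mathbb EB)^n$, where the Bhattacharyya coefficient $B$ of the two output laws satisfies
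$$B\le\exp\Big(-\tfrac M2\big(\sqrt{f(T)}-\sqrt{f(T')}\big)^2\Big). \tag{8}$$
The function $\sqrt f$ is increasing, and its derivative is at least $\kappa=1/80$ on $[1,6]$.

*Step 1: $\Delta$ is rarely small.* Let $F(\omega)=\frac1{2L}\sum_j\lambda_j(1-\cos a_j\omega)$. Two independent preamble entries $p,p'$ satisfy $0\le\mathbb E\cos\omega(p-p')\le1-F(\omega)/k$. Taking $\omega\sim\mathcal N(0,\kappa^2M)$ independently, we get
$$\mathbb Ee^{-\kappa^2M\Delta^2/2}=\mathbb E\cos\omega\Delta\le\mathbb Ee^{-\theta F(\omega)}=:\Phi(\theta).$$

Write $e^{-\theta F}=g_1\cdots g_L$, with one factor per level. By (7) and the bound $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$,
$$g_j(\omega)\le\exp\left(-\frac{\theta\,\operatorname{dist}(\omega,2\pi\sqrt{y_j}\,\mathbb Z)^2}{\pi^2Ly_{j-1}}\right).$$
Let $I_j$ be the supremum of $\int g_1\cdots g_j$ over intervals of length $2\pi\sqrt{y_j}$, so that $I_0=2\pi\sqrt{y_0}$. On such an interval, at most two points of $2\pi\sqrt{y_j}\,\mathbb Z$ are needed as nearest points. Tile both sides of each with intervals of length $2\pi\sqrt{y_{j-1}}$. This gives
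$$I_j\le4\sum_{h\ge0}e^{-4\theta h^2/L}\,I_{j-1}\le6\sqrt{L/\theta}\;I_{j-1}.$$

Next, tile the line with intervals of length $\kappa\sqrt M\le2\pi\sqrt{y_L}$, starting at zero. The maxima of the Gaussian density on these intervals sum to at most $2/(\kappa\sqrt M)$. Thus, for every real $\theta\in(0,1]$,
$$\Phi(\theta)\le\frac{2I_L}{\kappa\sqrt M}\le\frac{4\pi}\kappa\left(\frac{36L}\theta\right)^{L/2}\Gamma^{-1/2}.$$
In particular, $\Phi(\theta_0)\le e^{-\psi}$, where $\psi=\frac12\ln\Gamma-c'$ and $c'=c'(L,\theta_0)>0$. We take $c_1\ge c'+1$, so that $\psi>1$. Put $\mu=\min\{1,\theta/\theta_0\}$. Monotonicity for $\theta\ge\theta_0$ and Jensen's inequality for $\theta<\theta_0$ give $\Phi(\theta)\le e^{-\mu\psi}$.

*Step 2: the detectors rarely saturate.* Let $\eta=\max\{e^{-\sqrt{y_0}},e^{-\kappa^2M/2}\}$. By (7), a sum $Y$ of at most $k$ preamble entries has mean at most $\frac12$. Its terms lie in $[0,a_1]$, so
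$$\mathbb Ee^{Y/a_1}\le e^{(e-1)\mathbb EY/a_1}\le e^{1/a_1},\qquad \mathbb P(Y>2)\le e^{-1/a_1}\le\eta.$$
Markov's inequality also gives $\mathbb P(U>2)\le\theta$. Hence $\mathbb P(\min(U,U')>2)\le\theta\eta$.

If $U_0\le2$ and $\min(U,U')\le2$, then $\min(T,T')\le5$. In that case (8) gives
$$1-B\ge1-e^{-\kappa^2M\min(\Delta^2,1)/2}\ge(1-\eta)\big(1-e^{-\kappa^2M\Delta^2/2}\big).$$
By independence of $U_0$, it follows that $1-\mathbb EB\ge(1-\eta)^2(1-e^{-\mu\psi})-\theta\eta$. Since $\theta\le\mu$,
$$\mathbb EB\le e^{-\mu\psi}+\mu\eta(2\psi+1)\le e^{-\mu\psi}\big(1+\mu\eta(1+\ln\Gamma)\sqrt\Gamma\big).$$
We have $M\ge\Gamma$ and $y_0\ge\Gamma^{2^{-L}}$. So for large enough $c_1$, the condition $C>0$ forces $\eta(1+\ln\Gamma)\sqrt\Gamma\le1$. Then $\mathbb EB\le e^{-\mu(\psi-1)}\le e^{-\mu C}$. ∎

### D. Minimum user identification cost

**Theorem 1.** Fix $L\geq1$ and $\alpha\in(0,1)$. There is a constant $c=c(L,\alpha)\ge1$ such that the following statements hold as $\ell\to\infty$, for every fixed $\epsilon\in(0,1)$, provided $k\le\ell^\alpha$ and $\frac12\ln\Gamma>c$.

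(a) An $L$-level scheme with i.i.d. preambles, a one-bit receiver and no feedback has $\mathbb P_e\to0$ if
$$n\ge(1+\epsilon)\frac{k\ln(\ell/k)}{\frac12\ln\Gamma-c}.$$

(b) Every $L$-level scheme without feedback, even with an unquantized receiver, has $\mathbb P_e$ bounded away from zero if
$$n\le(1-\epsilon)\frac{k\ln(\ell/k)}{\frac12\ln\Gamma+c}.$$

(c) Statement (b) holds with feedback if $\frac L2\ln\ln\Gamma$ is added to the denominator.

In particular, if $\Gamma\to\infty$, the minimum user identification cost of $L$-level schemes, for either receiver and with or without feedback, is
$$n(\ell)=\frac{2k\ln(\ell/k)}{\ln\Gamma}. \tag{9}$$

*Proof.* For (b) and (c), suppose $\mathbb P_e\to0$ along a subsequence. Fano's inequality gives
$$I(\mathcal A;\mathcal F_n)\ge(1-o(1))k\ln(\ell/k)=(1-o(1))nR.$$
Lemma 2 bounds the second sum in (3), because it applies to each value of $(\mathbf Q_t,\mathcal F_{t-1})$. The first bound of Lemma 1 then contradicts the assumption of (b) when $c\ge\ln(12\cdot3^L)+\frac L2\ln70$.

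With feedback, the second bound of Lemma 1 gives
$$(1-o(1))R\le\tfrac12\ln\Gamma+\ln(12\cdot3^L)+\tfrac L2\ln(35(1+R)). \tag{10}$$
This implies $R=O(\ln\Gamma)$, with a constant depending only on $L$. Substituting that estimate into the right side of (10) proves (c).

For (a), use maximum likelihood decoding and Lemma 3 with $\theta_0=(1-\alpha)/3$, and take $c\geq c_1$. Then $nC\ge(1+\epsilon)k\ln(\ell/k)$. The wrong sets with $\theta\ge\theta_0$ contribute at most $(e\ell/k)^ke^{-nC}\to0$ to the error probability.

For $s<\theta_0k$, at most $\ell^{2s}$ sets miss exactly $s$ active devices. Each contributes at most $e^{-s\ln(\ell/k)/\theta_0}\le\ell^{-3s}$. Their total is at most $\sum_{s\ge1}\ell^{-s}\to0$. ∎

**Corollary 1.** Let $\rho>0$ be fixed, $k\le\ell^\alpha$, $M\to\infty$ and $M\le k^2$. For either receiver, with or without feedback, the minimum cost is $A\,k\ln(\ell/k)/\ln M$, with $A$ as follows.

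| Energies allowed in a channel-use (all at most $\rho$) | $A$ |
|---|---|
| OOK | $4$ |
| $\{0,a,2a,\dots,Na\}$, with $N$ fixed and any $a$ | $4$ |
| Zero and any $L$ other values, with $L$ fixed | $2/(1-2^{-L})$ |
| All of $[0,\rho]$ | $2$ |

*Proof.* For $d\ge1$, the inequality $\Gamma_0\le\Gamma_d$ is equivalent to $M^{2^d-1}\le k^{d2^d}$, which follows from $M\le k^2$. Hence $\Gamma=M^{1-2^{-L}}$ for large $M$. Theorem 1 gives the first and third rows. It also gives achievability in the second row by using OOK, and in the fourth by choosing $L$ large in terms of $\epsilon$.

For the two remaining lower bounds, repeat the derivation of (10) with one weighted count $V$ and side information $u=\lfloor\sqrt V\rfloor$. Only Lemma 2 needs replacing.

In the second row, take $V=\sum_i\beta_ip^i/(Na)$. If $u\le M^{1/4}$, then $V$ has at most $3NM^{1/4}$ possible values given $u$. Otherwise $\ln T$ lies in an interval of length $2/u$, and (5) applies. In both cases the conditional information is at most $\frac14\ln M+O(1)$.

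In the fourth row, take $V=\sum_i\beta_ip^i/\rho$. Given $u$, the variable $\sqrt T\geq1$ lies in an interval of length $\sqrt\rho$. So (5) applies with $r=2\ln(1+\sqrt\rho)$ and gives $\frac12\ln M+O(1)$. ∎

**Remark 1.** The second row covers every uniform PAM or QAM constellation of fixed size, supplemented by an off symbol. In contrast, the two energies $M^{-1/4}$ and $M^{-1/2}$ already reduce $A$ from $4$ to $8/3$. Since $\Gamma\le\Gamma_0$ for every $\rho$, more power cannot replace more levels.

**Remark 2.** For $\rho\ge1$ and $L=1$, we have $\Gamma=\min(\sqrt M,k)$. The first-order gain of OOK thus stops at $M=k^2$, where (9) agrees with the known threshold of noiseless non-adaptive quantitative GT [7], [8]. For $\rho\ge1$ and $L=2$, we have $\Gamma=\min(M^{3/4},\sqrt{Mk},k^2)$, and antennas keep helping up to $M=k^3$.

## IV. An Efficient Scheme for User Identification

The decoder in Theorem 1 searches all $k$-subsets. We now attain (9) with single-device tests and successive cancellation. In this section $K:=\ln\Gamma\to\infty$, and all $o(\cdot)$ terms are uniform over devices and channel-uses. Write $\bar Z_t=M^{-1}\sum_mZ_{t,m}$.

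### A. Single-device test

Consider a device with fixed activity $\beta\in\{0,1\}$, observed over mutually independent channel-uses. In use $t$ it is assigned energy $b_tx_t$, where $x_t\sim\mathrm{Bern}(q_t)$. Thus $T_t=T_t^\circ+\beta b_tx_t$, where $T_t^\circ\geq1$ accounts for noise and the other devices. The BS has a prediction $\bar T_t\ge1$ of $T_t^\circ$. The pair $(T_t^\circ,\bar T_t)$ is independent of $x_t$ and of the fading and noise in use $t$.

For deterministic scales $\tau_t>0$, define the score $\Psi$ and the total SNR $\Lambda$ by
$$\Psi=e\sum_t\frac{b_t}{\tau_t^2}(x_t-q_t)\big(\bar Z_t-f(\bar T_t)\big),\qquad\Lambda=\sum_t\frac{q_tb_t^2}{\tau_t^2}. \tag{11}$$

**Lemma 4.** Suppose that:

1. $T_t^\circ-\bar T_t$ is a constant of size $o(\tau_t)$ plus a sum of independent centered variables, each bounded in magnitude by $\tau_t$, with total variance at most $(1+o(1))\tau_t^2$;
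2. $q_t$, $b_t$, $b_t/\tau_t$, $1/(M\tau_t^2)$ and $\mathbb ET_t^\circ-1$ are all $o(1)$.

Then $\ln\mathbb Ee^{\theta\Psi}\le(\theta\beta+\theta^2/2+o(1))\Lambda$ for $|\theta|\le1$.

*Proof.* Drop the index $t$. Put $u=b/\tau$ and $\xi=e(\bar Z-f(\bar T))/\tau$. For $T\ge1$ we have $T^{-2}\le ef'(T)\le1$. By Jensen's inequality,
$$\frac b{(\mathbb ET^\circ+b)^2}\le e\,\mathbb E[f(T^\circ+b)-f(T^\circ)]\le b.$$
Hence $\mathbb E[(x-q)\xi]=\beta qu(1+o(1))$. Also,
$$|\xi|\le\frac{|T^\circ-\bar T|}\tau+u+\frac{e|\bar Z-f(T)|}\tau.$$
The last term has second moment $O(1/(M\tau^2))$, so $\mathbb E[\xi^2\mid x]\le1+o(1)$.

The first term has a bounded exponential moment, because $\mathbb Ee^{\pm Y}\le e^{\operatorname{Var}Y}$ for centered $Y$ with $|Y|\le1$. Given $(T^\circ,\bar T,x)$, the last term has a uniformly bounded exponential moment by Hoeffding's lemma. Thus $\mathbb E[e^{|\xi|}\mid x]=O(1)$. Since $u=o(1)$, it follows that $\mathbb E[\xi^2e^{u|\xi|}\mid x]\le1+o(1)$.

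Apply $e^z\le1+z+\frac12z^2e^{|z|}$ with $z=\theta u(x-q)\xi$. This gives $\mathbb Ee^z\le1+(\theta\beta+\theta^2/2+o(1))qu^2$. Multiplying over $t$ proves the lemma. ∎

### B. Preambles and decoder

Set $G=\lceil K^3\rceil$, $\bar k=k/G$ and $s=K^{14}$. Since $\Gamma\le k^L$, the number $\bar k$ eventually exceeds every fixed power of $K$. Split the devices into $G$ groups whose sizes differ by at most one. Let $\mathcal A_g$ be the active set in group $g$.

Consider the grid $v=e^{h/K}/M$ for integers $0\le h\le K^2$. It lies in $[1/y_L,1/y_0]$. Keep a grid point if $v\ge s/M$ and
$$\frac s{y_j}\le v\le\frac1{sy_{j-1}}\quad\text{for some }j.$$
Only $O(K\ln K)$ points are discarded. List the remaining points as $v_1>\dots>v_w$, where $w=(1+o(1))K^2$.

Assign to *position* $r$ the level $b_r=a_j$ associated with $v_r$, and the on-probability $q_r=v_r/(\bar kb_r^2)$. By (7),
$$q_r\le\frac Gs,\qquad\bar kq_rb_r\le\frac1s,\qquad b_r^2\le\frac{v_r}s\le\frac1s,\qquad Mv_r\ge s. \tag{12}$$
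The grid spacing gives
$$\sum_{r'\ge r}v_{r'}\le(K+1)v_r. \tag{13}$$

Fix $\epsilon>0$. The preambles have two kinds of blocks, and all on-off choices are independent.

*Main blocks.* There are $G+w-1$ blocks, indexed by $h=2-w,\dots,G$. Each has length
$$n_1=\big\lceil2(1+\epsilon)K\bar k\ln(\ell/k)/w\big\rceil.$$
In block $h$, group $h+r-1$, if it exists, occupies position $r$, for $1\le r\le w$. Its devices use energy $b_r$ with probability $q_r$ and are otherwise off. All other groups are silent. Each group occupies each position exactly once.

*Check blocks.* Each group also has a private block of length $n_2=\lceil16\bar k\ln\ell/K^2\rceil$, in which it uses the parameters $(b_1,q_1)$ of position 1.

The total length is
$$(G+w-1)n_1+Gn_2=(1+\epsilon+o(1))\frac{2k\ln(\ell/k)}K. \tag{14}$$

**Algorithm 1.** For $g=1,\dots,G$:

1. Compute the score (11) of each device in group $g$ over its main blocks. At position $r$, use $\tau^2=Kv_r$. Take $\bar T$ to be one, plus the energies of the devices already declared active in earlier groups, plus $\sum\bar kq_{r'}b_{r'}$ over the occupied positions $r'\ge r$.
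2. Let $\tilde{\mathcal A}_g$ be the $\lfloor\bar k\rfloor$ devices with the largest scores.
3. Compute the score (11) of each device $i$ in group $g$ over the check block. Use $\tau^2=v_1/K^2$ and $\bar T_t=1+\sum_{i'\in\tilde{\mathcal A}_g\setminus\{i\}}p^{i'}_t$. Declare $i$ active if $\Psi\ge\Lambda/2$.

### C. Performance

**Theorem 2.** Fix $L$, $\alpha\in(0,1)$ and $\epsilon>0$, and suppose $k\le\ell^\alpha$ and $\Gamma\to\infty$. The $L$-level scheme above has length (14) and satisfies $\mathbb P_e\to0$. It uses a one-bit receiver, no feedback, and $O(n(\ell+M))$ real operations, counting an evaluation of $f$ as one operation.

*Proof.* Each $|\mathcal A_g|$ is hypergeometric, with mean within one of $\bar k$ and variance at most $\bar k+1$. By Chebyshev's inequality and a union bound, with probability $1-O(1/G)$,
$$\big||\mathcal A_g|-\bar k\big|\le G\sqrt{\bar k}=o(\bar k/K^2)\quad\text{for all }g. \tag{15}$$
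Fix such an $\mathcal A$. We analyze a decoder that is given the true active sets of earlier groups. If it makes no error, Algorithm 1 agrees with it by induction on $g$.

*Main blocks.* At position $r$, the earlier groups cancel in $T^\circ-\bar T$. By (12), (13) and (15), the remaining centered terms are bounded by $\tau$ and have total variance at most $(1+o(1))\tau^2$. The mean of $T^\circ-\bar T$ has magnitude at most
$$\sum_{r'\ge r}b_{r'}q_{r'}\big(G\sqrt{\bar k}+1\big)\le2G\sum_{r'\ge r}\sqrt{v_{r'}q_{r'}}\le2Gw\sqrt{Gv_r/s}=o(\tau).$$
Also, $\mathbb ET^\circ\le1+2w/s$. The other conditions of Lemma 4 follow from (12). The total SNR is
$$\Lambda=\frac{wn_1}{K\bar k}\ge2(1+\epsilon)\ln(\ell/k).$$

Choose $\delta>0$ with $(1+\epsilon)(1-3\delta)>1$. Let $\mathcal H_g$ be the set of devices in group $g$ whose score is at least $(1-\delta)\Lambda$. Chernoff bounds with $\theta=1$ and $\theta=-\delta$ give, for large $\ell$,
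$$\mathbb P(i\in\mathcal H_g)\le(k/\ell)^{(1+\epsilon)(1-3\delta)}\ \ \text{if }\beta_i=0,\qquad\mathbb P(i\notin\mathcal H_g)\le(k/\ell)^{\delta^2}\ \ \text{if }\beta_i=1.$$
Thus $\mathbb E|\mathcal H_g\triangle\mathcal A_g|=O(\bar k\ell^{-\nu})$ for a constant $\nu>0$. Since $K\le L\ln\ell$, Markov's inequality shows that $|\mathcal H_g\triangle\mathcal A_g|\le\bar k/(4K^2)$ for all $g$, with probability $1-o(1)$. One of $\mathcal H_g$ and $\tilde{\mathcal A}_g$ contains the other, so
$$|\tilde{\mathcal A}_g\triangle\mathcal A_g|\le2|\mathcal H_g\triangle\mathcal A_g|+G\sqrt{\bar k}+1\le\bar k/K^2. \tag{16}$$

*Check blocks.* Condition on the main blocks and assume (16). The check blocks are independent of this conditioning. Only devices in $\tilde{\mathcal A}_g\triangle\mathcal A_g$ contribute to $T^\circ-\bar T$, so its variance is at most $b_1^2q_1\bar k/K^2=\tau^2$. By (12) and (15), its mean has magnitude at most
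$$b_1q_1\big(G\sqrt{\bar k}+2\big)\le3G\sqrt{Gv_1/s}=o(\tau).$$
The other conditions of Lemma 4 again follow from (12) and (15). Now $\Lambda=n_2K^2/\bar k\ge16\ln\ell$. Taking $\theta=\pm\frac12$, each device is misclassified with probability at most $e^{-(1/8-o(1))\Lambda}\le\ell^{-2+o(1)}$. A union bound gives $\mathbb P_e\to0$.

Finally, the averages $\bar Z_t$ take $O(nM)$ operations. With predictions updated incrementally, the scores and selections take $O(n\ell)$ operations. ∎

### D. Partial recovery

Robin and Erkip observed in simulations that tolerating misdetections shortens the preambles. When $\Gamma\to\infty$, we can determine the saving. Fix $\zeta\in(0,1)$ and require only a $k$-set $\hat{\mathcal A}$ with $|\hat{\mathcal A}\cap\mathcal A|\ge\zeta k$.

**Corollary 2.** Under the assumptions of Theorem 2, the minimum cost of this task is $\zeta$ times (9), for either receiver and with or without feedback.

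*Proof.* For achievability, keep only the first $\lceil\zeta G\rceil+w$ groups and their blocks, and pad the output to size $k$. By (15), these groups contain at least $\zeta k$ active devices. The length (14) is multiplied by $\zeta+o(1)$.

For the lower bound, a fixed $k$-set succeeds with probability at most $2^k(k/\ell)^{\zeta k}$. If the success probability tends to one, data processing on the success event gives
$$I(\mathcal A;\mathcal F_n)\ge(1-o(1))\big(\zeta k\ln(\ell/k)-k\ln2\big)-\ln2.$$
Hence (10) holds with $(\zeta-o(1))R$ on the left, which proves the claim. ∎

## V. Conclusion

For a fixed number of energy levels and $k\le\ell^\alpha$, the identification cost of the multi-antenna fast-fading MnAC is $2k\ln(\ell/k)/\ln\Gamma$ whenever $\Gamma\to\infty$. In this limit, one-bit detection, the absence of feedback and polynomial-time decoding cause no first-order loss. The restriction to OOK does: at fixed SNR with $M\to\infty$ and $M\le k^2$, it doubles the cost.

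The constants in Theorem 1 are large, so our bounds do not sharpen the single-antenna formula of [1]. We have not determined the exact additive constant in the rate, or whether feedback can achieve a gain of order $\ln\ln\Gamma$.

## References

[1] J. Robin and E. Erkip, "Non-coherent active device identification for massive random access," arXiv:2303.06266, 2023.

[2] J. Robin and E. Erkip, "Towards efficient device identification in massive random access: A multi-stage approach," arXiv:2404.09062, 2024.

[3] X. Chen, T.-Y. Chen, and D. Guo, "Capacity of Gaussian many-access channels," *IEEE Trans. Inf. Theory*, vol. 63, no. 6, 2017.

[4] A. Fengler, S. Haghighatshoar, P. Jung, and G. Caire, "Non-Bayesian activity detection, large-scale fading coefficient estimation, and unsourced random access with a massive MIMO receiver," arXiv:1910.11266, 2019.

[5] M. Chowdhury, A. Manolakos, and A. Goldsmith, "Scaling laws for noncoherent energy-based communications in the SIMO MAC," *IEEE Trans. Inf. Theory*, vol. 62, no. 4, 2016.

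[6] L. Jing, Z. Utkovski, E. de Carvalho, and P. Popovski, "Performance limits of energy detection systems with massive receiver arrays," arXiv:1611.09964, 2016.

[7] A. G. Djackov, "On a search model of false coins," in *Topics in Information Theory*, Colloq. Math. Soc. János Bolyai, vol. 16, 1975.

[8] O. Gebhard, M. Hahn-Klimroth, D. Kaaser, and P. Loick, "On the parallel reconstruction from pooled data," arXiv:1905.01458, 2019.

[9] T. Li, N. Sangwan, X. Li, and A. Mazumdar, "The noisy quantitative group testing problem," arXiv:2601.11797, 2026.

[10] A. P. Hekstra and F. M. J. Willems, "Dependence balance bounds for single-output two-way channels," *IEEE Trans. Inf. Theory*, vol. 35, no. 1, 1989.

[11] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, and P. Loick, "Optimal group testing," arXiv:1911.02287, 2019.

[12] M. Hahn-Klimroth and N. Müller, "Near optimal efficient decoding from pooled data," arXiv:2108.04342, 2021.

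[13] A. Joseph and A. R. Barron, "Fast sparse superposition codes have near exponential error probability for $R<\mathcal C$," *IEEE Trans. Inf. Theory*, vol. 60, no. 2, 2014.

[14] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.
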